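# Sharp limits on the improvement of chemostat networks by periodic flows, for concave uptake rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a periodic flow can improve a network of chemostats, given only its operating diagram, that is, its steady output concentration as a function of the flow. The network has any number of tanks of constant volume, with bypasses and recycles proportional to the feed. It hosts one species, without mortality, whose uptake rate is concave, as for Monod and Contois kinetics. We prove that the output is at all times at least the steady output at the lowest backward average of the flow. This gives explicit lower bounds on the average concentration and on the discharged load. For every such kinetics and every continuous diagram, both bounds are approached with a two-switch control of long period, on large networks whose diagrams tend to the given one. It follows that periodic biogas production can exceed the best steady production by an arbitrarily large factor, even for a fixed Monod function. With $N$ tanks and a strictly concave uptake rate the factor is at most $N$, and this is sharp among Contois functions when the feed can be stopped.

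**Key words:** Chemostat networks, periodic control, operating diagram, cooperative systems, rising sun lemma, biogas.

## 1 Introduction

A basic question in periodic control is how much can be gained by forcing a process instead of running it at steady state. Bayen, Rapaport and Tani [2] studied it for one chemostat, with the average output concentration as criterion and a prescribed average flow. They showed that Monod kinetics allows no gain, and that a control with two switches is optimal for convex growth functions. They named biogas production as a further criterion to be studied. Their method is scalar [1], as is its extension to non-convex cases [7].

Treatment plants, however, consist of several connected tanks. We consider $N$ tanks with volumes $V_k$:

$$\begin{cases}\dot s_k=-\frac1Y\mu(s_k,x_k)x_k+F\sum_{j=0}^N a_{kj}(s_j-s_k),\\[2pt] \dot x_k=\mu(s_k,x_k)x_k+F\sum_{j=0}^N a_{kj}(x_j-x_k).\end{cases}\tag{1}$$

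Here $s_k$ and $x_k$ are the substrate and biomass concentrations, $\mu$ is the growth function and $Y$ the yield. The index $0$ denotes the inlet, with $(s_0,x_0)=(s_{in},0)$, and the feed flow $F$ is the control. Tank $k$ receives the flow $V_ka_{kj}F\ge0$ from $j$ and sends $w_kF\geq 0$ to the outlet. We assume that every tank can be reached from the inlet and that the flows are balanced:

$$\sum_k w_k=1,\qquad V_k\sum_{j=0}^N a_{kj}=w_k+\sum_{l=1}^NV_la_{lk}.\tag{2}$$

The output concentration is $s_{out}=\sum_kw_ks_k$.

Fix $0\le F_-<F_+$ and write $\langle\cdot\rangle_T$ for the average over a period $T$. A control is *admissible* if it is measurable, $T$-periodic, valued in $[F_-,F_+]$ and has average $\bar F>0$. We consider three problems over admissible controls and non-negative $T$-periodic solutions of (1).

**Problem 1** *Minimize $\langle s_{out}\rangle_T$ for a given $\bar F$.*

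**Problem 2** *Maximize $\bar F$ subject to $\langle s_{out}\rangle_T\le\bar s$.*

**Problem 3** *Minimize the discharged load $\langle Fs_{out}\rangle_T$ for a given $\bar F$.*

The first two are the network versions of those in [2]. The third is equivalent to maximizing biogas production.

In higher dimension, the usual tools concern small amplitudes [4,8] or small periods [3]. Global results exist for particular structures. Periodic optimization of a plug flow reactor is treated in [14]. Massas and Margaliot exclude any gain in the ribosome flow model [9], and Zhou determines conditions under which this survives nonlinear hindrance [15]. For cascades of linear filters and static nonlinearities, the gain is a weighted sum of Jensen gaps [10], and bounding it is listed there as a topic for further research. To our knowledge, no sharp bound valid for all networks (1) is available.

We give such a bound in terms of the *operating diagram* $\sigma(q)$, the lowest steady output under the constant flow $q$. When the uptake rate is concave, we prove that

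$$s_{out}(t)\ge\sigma(F_*(t)),\qquad F_*(t):=\inf_{h>0}\frac1h\int_{t-h}^tF(\tau)\,d\tau,\tag{3}$$

and deduce that

$$\langle Fs_{out}\rangle_T\ge\int_0^{\bar F}\sigma(q)\,dq.\tag{4}$$

The steady load is the rectangle $\bar F\sigma(\bar F)$, so periodic operation can at best reduce it to the area under the diagram. We also show that these estimates cannot be improved. Sharpness is meant over all networks with nearly the given diagram: we do not compute the optimal control of each individual network.

Sec. 2 contains the assumptions and two lemmas. The bounds are proved in Sec. 3 and their sharpness in Sec. 4. Sec. 5 gives an example and the consequences for biogas. The Appendix shows that concavity is necessary for (3).

## 2 Assumptions and preliminaries

Define the matrix $A$ by $(Az)_k=\sum_{j=0}^Na_{kj}(z_j-z_k)$ with $z_0=0$. It is Hurwitz, since every tank is reached from the inlet. The variables $z_k=Y(s_{in}-s_k)-x_k$ satisfy $\dot z=FAz$, so they vanish along periodic solutions. The *conversions* $y_k=1-s_k/s_{in}\in[0,1]$ then obey

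$$\dot y_k=f(y_k)+F\,(Ay)_k,\qquad f(y):=y\,\mu\big(s_{in}(1-y),Ys_{in}y\big).\tag{5}$$

We call $f$ the *uptake rate* and set $y_{out}=\sum_kw_ky_k$.

**A0.** $f$ is $C^1$ on $[0,1]$, positive on $(0,1)$, and $f(0)=f(1)=0$.

**A1.** $f$ is concave.

Both are assumed throughout, except that A1 is dropped in Prop. 5. The Monod and Contois functions give

$$f(y)=\frac{y(1-y)}{\alpha_0(1-y)+\alpha_1y},\qquad f''(y)=\frac{-2\alpha_0\alpha_1}{(\alpha_0(1-y)+\alpha_1y)^3},$$

with $\alpha_0,\alpha_1>0$. Thus $f$ is strictly concave for all values of their parameters.

Let $\chi_r$ be the flow of the batch equation $\dot y=f(y)$, and let $\chi_r'$ be its derivative in the initial condition. One has

$$\chi_r'(y)f(y)=f(\chi_r(y)),\qquad \chi_r'(y)=\exp\int_0^rf'(\chi_\tau(y))\,d\tau.\tag{6}$$

By A1, $\chi_r$ is therefore increasing and concave for $r\ge0$.

System (5) is cooperative and leaves $[0,1]^N$ invariant. We use the comparison principle [12,13]: a subsolution that starts below a supersolution stays below it, componentwise. In particular, the iterates of the period map from $\mathbf 1=(1,\dots,1)$ decrease to its greatest fixed point. This defines the *greatest periodic solution*.

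For a constant flow $q>0$, this solution is the greatest equilibrium $\bar y(q)$. We set $\bar y(0)=\mathbf 1$ and $\sigma(q)=s_{in}(1-\bar y_{out}(q))$.

**Lemma 1**

*(i) The map $\bar y$ is non-increasing, left-continuous, and continuous at $0$. It is continuous if $f$ is strictly concave.*

*(ii) Under an admissible control, every periodic solution satisfies $y_k(t)<1$ for all $k$ and $t$.*

**PROOF.** (ii) Let $\Lambda=\max|f'|$. Since $f(y)\le\Lambda(1-y)$, comparison with the linear transport equation gives

$$\mathbf 1-y(t+T)\ge e^{-\Lambda T}\big(\mathbf 1-e^{\bar FTA}\mathbf 1\big).$$

The right-hand side is positive because every tank is reached from the inlet.

(i) Every constant subsolution for the flow $q$ lies below $\bar y(q)$. Let $e=\bar y(q)$ and $0<\lambda\le1$. Under the flow $q'$, the vector field at $\lambda e$ has components

$$f(\lambda e_k)-\lambda\frac{q'}{q}f(e_k).\tag{7}$$

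For $\lambda=1$ and $q'<q$ they are non-negative, which proves monotonicity. As $q'\uparrow q$, $\bar y(q')$ decreases to an equilibrium for $q$ that is at least $\bar y(q)$, hence equal to it. For $0<\lambda<1$, the vector $\lambda\mathbf 1$ is a subsolution for small $q$, which gives continuity at $0$.

If $f$ is strictly concave and $\lambda<1$, then $f(\lambda e_k)>\lambda f(e_k)$ whenever $e_k>0$. So (7) is non-negative for $q'$ near $q$, and right-continuity follows. □

For an admissible control one has $F_-\le F_*\le\bar F$, and the infimum in (3) can be restricted to $h\le T$. For $0<q<\bar F$, set

$$I_q(t)=\int_0^t\Big(1-\frac{F(\tau)}q\Big)d\tau,\qquad r_q(t)=I_q(t)-\min_{\tau\le t}I_q(\tau).$$

The function $r_q$ is non-negative, Lipschitz and $T$-periodic. It vanishes exactly where $F_*\ge q$. Moreover $\dot r_q\ge1-F/q$ almost everywhere, with equality where $r_q>0$.

The next statement is a periodic form of the rising sun lemma of F. Riesz [11].

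**Lemma 2** *Let $F_-<q<\bar F<F_+$ and $E_q=\{t\in[0,T];\ F_*(t)\ge q\}$. Then*

$$\frac{|E_q|}T\ge\frac{\bar F-q}{F_+-q},\qquad \frac1T\int_{E_q}F\ge F_+\frac{\bar F-q}{F_+-q}.\tag{8}$$

*Both are equalities when $F$ takes only the values $F_-$ and $F_+$.*

**PROOF.** The integral of $\dot r_q$ over a period is zero, and $\dot r_q=0$ a.e. on $E_q$. Hence $F-q$ has zero integral over $[0,T]\setminus E_q$, that is,

$$\int_{E_q}(F-q)=T(\bar F-q).$$

Using $F\le F_+$ gives the first inequality, and substituting it back gives the second. On $E_q$ one has $0\ge1-F/q$ a.e., so a two-valued control equals $F_+$ there. □

## 3 Limits on improvements

**Theorem 3** *For every network and every admissible control, every periodic solution of (5) satisfies*

$$y(t)\le\bar y(F_*(t))\quad\text{for all }t.$$

*In particular (3) holds.*

**PROOF.** We build a supersolution by letting all the tanks of a steady state run in batch for a common, time-dependent duration.

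Fix $q\in(0,\bar F)$ and $\varepsilon\in(0,1)$. If the inlet conversion is $e_0=\varepsilon$ instead of $0$, the box $[\varepsilon,1]^N$ is invariant under the constant flow $q$. It therefore contains an equilibrium $e$:

$$f(e_k)+q\sum_{j=0}^Na_{kj}(e_j-e_k)=0.$$

Let $r\ge0$ be Lipschitz with $\dot r\ge1-F/q$, and put $v_k(t)=\chi_{r(t)}(e_k)$. Since $\chi_r$ is concave and $\chi_r(e_0)\ge0$, (6) yields

$$(Av)_k\le\chi_r'(e_k)\sum_{j=0}^Na_{kj}(e_j-e_k)=-\frac{\chi_r'(e_k)f(e_k)}q=-\frac{f(v_k)}q.$$

Consequently

$$\dot v_k=\dot r\,f(v_k)\ge f(v_k)-\frac Fqf(v_k)\ge f(v_k)+F\,(Av)_k,$$

and $v$ is a supersolution of (5).

By Lem. 1(ii), there is $R>0$ with $\chi_R(\varepsilon)\ge\max_ky_k(0)$. Choose $r=\max(r_q,R+I_q)$, which is allowed because $r-I_q$ is non-decreasing. Then $y(t)\le v(t)$ for $t\ge0$.

As $q<\bar F$, $I_q(t)$ tends to $-\infty$, so $r=r_q$ for large $t$. By periodicity, $y_k(t)\le\chi_{r_q(t)}(e_k)$ for all $t$. When $\varepsilon\to0$, any cluster point of $e$ is an equilibrium of (5) for the flow $q$, hence at most $\bar y(q)$. Therefore

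$$y_k(t)\le\chi_{r_q(t)}(\bar y_k(q)).$$

If $0<q<F_*(t)$, then $r_q(t)=0$ and $y(t)\le\bar y(q)$. Let $q\uparrow F_*(t)$ and use Lem. 1(i). The case $F_*(t)=0$ is trivial. □

**Remark 1** At a maximum point of $t\mapsto\int_0^t(F-\bar F)$, one has $F_*(t)=\bar F$. Once per period, all tanks are thus simultaneously at least as polluted as in the cleanest steady state for $\bar F$. No periodic control lowers the peak output below $\sigma(\bar F)$.

For $F_-<\bar F<F_+$, define

$$B_\sigma(\bar F)=(F_+-\bar F)\left[\frac{\sigma(F_-)}{F_+-F_-}+\int_{F_-}^{\bar F}\frac{\sigma(q)\,dq}{(F_+-q)^2}\right],$$

$$L_\sigma(\bar F)=(F_+-\bar F)\left[\frac{F_-\,\sigma(F_-)}{F_+-F_-}+F_+\int_{F_-}^{\bar F}\frac{\sigma(q)\,dq}{(F_+-q)^2}\right].$$

**Theorem 4** *For every network, every period and every admissible control with $F_-<\bar F<F_+$, all periodic solutions satisfy*

$$\langle s_{out}\rangle_T\ge B_\sigma(\bar F),\qquad \langle Fs_{out}\rangle_T\ge L_\sigma(\bar F)\ge\int_0^{\bar F}\sigma(q)\,dq.$$

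*If $\sigma$ is strictly increasing on $[F_-,F_+]$ and $\sigma(F_-)<\bar s<\sigma(F_+)$, the value of Pb. 2 is at most $B_\sigma^{-1}(\bar s)$.*

**PROOF.** The numbers $B_\sigma(\bar F)$ and $L_\sigma(\bar F)$ are the integrals of $\sigma$ against two measures on $[F_-,\bar F)$, of total masses $1$ and $\bar F$. For $F_-<q<\bar F$, the masses that these measures give to $[q,\infty)$ are the right-hand sides of (8).

The images of $dt/T$ and $F\,dt/T$ under $F_*$ have the same total masses, and their tails are at least as large by Lem. 2. Since $\sigma$ is non-decreasing,

$$\langle\sigma(F_*)\rangle_T\ge B_\sigma(\bar F),\qquad\langle F\sigma(F_*)\rangle_T\ge L_\sigma(\bar F),\tag{9}$$

with equality for controls valued in $\{F_-,F_+\}$. Th. 3 now gives the two bounds. The tail of the second measure is at least $\bar F-q$ for every $q\in[0,\bar F]$, which gives the comparison with $\int_0^{\bar F}\sigma$.

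The first tail in (8) increases strictly with $\bar F$. If $\sigma$ is strictly increasing, $B_\sigma$ is thus a continuous increasing bijection from $(F_-,F_+)$ onto $(\sigma(F_-),\sigma(F_+))$. The bound for Pb. 2 follows, the control $F\equiv F_+$ being infeasible by Th. 3. □

Concavity is the exact condition for (3) to hold in all networks, as the following result shows. It applies for instance to Hill functions with exponent at least $2$, for which $f'(1)=0$. The proof is in the Appendix.

**Proposition 5** *If $f$ is $C^2$, satisfies A0 and is not concave, then (3) fails for some network of three tanks, some period and some admissible control.*

## 4 Optimal improvements

We now construct networks for which (3) is almost an equality, for all controls at once. For $\eta\in(0,1)$, let

$$F_*^\eta(t)=\min_{\eta T\le h\le T}\frac1h\int_{t-h}^tF(\tau)\,d\tau.$$

The networks below are acyclic, and each of their tanks leads to the outlet. It is enough to specify the rates $a_{kj}$ and the weights $w_k$, because (2) then determines positive volumes, from the outlet backwards.

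The building block has a diagram close to a step.

**Lemma 6** *Let $0<b<c$ and $\varepsilon,\eta\in(0,1)$. For every large enough $T$, there is an acyclic network such that:*

*(i) $\bar y_{out}(q)\le\varepsilon$ for all $q\ge c$;*

*(ii) for every $T$-periodic control valued in $[0,F_+]$ with positive average, the greatest periodic solution satisfies $y_{out}(t)\ge1-2\varepsilon$ whenever $F_*^\eta(t)\le b$.*

**PROOF.** Let $\rho=f'(0)>0$ and $b'\in(b,c)$. For $a>\rho/c$, put $\beta=(1-\rho/(ac))^{-1}$. Since $a\log\beta\to\rho/c$ as $a\to\infty$, we can fix $a$ so that

$$\gamma:=ab'\log\beta<\rho.$$

Set $n=\lceil ab'T\rceil$ and $\delta_i=\frac\varepsilon n\beta^{-i}$ for $1\le i\le n$.

The network consists of a seed tank, with conversion $u$, and a line of $n$ tanks numbered from the outlet. Tank $i$ takes the fraction $\delta_i$ of its inflow from the seed tank:

$$\dot u=f(u)-a_0Fu,\qquad \dot y_i=f(y_i)+aF\big((1-\delta_i)y_{i+1}+\delta_iu-y_i\big).$$

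Here $y_{n+1}=0$, $y_{out}=y_1$ and $a_0=2f(1/2)/F_+$.

(i) Since $f(y)\le\rho y$, an equilibrium for $q\ge c$ satisfies $y_i\le\beta(y_{i+1}+\delta_i)$. Hence $y_1\le\sum_i\beta^i\delta_i=\varepsilon$.

(ii) The constant state $u=1/2$, $y_i=\delta_i/2$ is a subsolution for every flow in $[0,F_+]$. The greatest periodic solution lies above it.

Take $h\in[\eta T,T]$ with $\Phi:=\int_{t-h}^tF\le bh$, and let $\ell=\lceil ab'h\rceil\le n$. For $\tau\in[t-h,t]$, set $P_i(\tau)=\chi_{t-\tau}(y_i(\tau))$. By (6), the concavity of $\chi_{t-\tau}$ and $\chi_{t-\tau}(0)=0$,

$$\begin{aligned}\dot P_i&\ge aF\,\chi_{t-\tau}'(y_i)\big((1-\delta_i)y_{i+1}-y_i\big)\\&\ge aF\big(\chi_{t-\tau}((1-\delta_i)y_{i+1})-P_i\big)\\&\ge aF\big((1-\tfrac\varepsilon n)P_{i+1}-P_i\big).\end{aligned}$$

For $i\le\ell$ one has $P_i(t-h)\ge\chi_h(\delta_\ell/2)$. We integrate these triangular linear inequalities and use $(1-\varepsilon/n)^j\ge1-\varepsilon$ for $j\le n$. This gives

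$$y_1(t)=P_1(t)\ge(1-\varepsilon)\,\chi_h(\delta_\ell/2)\sum_{j=0}^{\ell-1}e^{-a\Phi}\frac{(a\Phi)^j}{j!}.$$

It remains to show that the last two factors tend to $1$ as $T\to\infty$, uniformly in $F$, $t$ and $h$.

The sum is the probability that a Poisson variable of mean $a\Phi\le abh$ is less than $\ell\ge ab'h$. By Chebyshev's inequality, it is at least $1-b/(a(b'-b)^2\eta T)$.

For the other factor, choose $\rho'\in(\gamma,\rho)$ and $y^\circ\in(0,1)$ such that $f(y)\ge\rho'y$ on $[0,y^\circ]$. A batch started at $\delta_\ell/2$ is above $y^\circ$ after a time

$$\frac1{\rho'}\log\frac2{\delta_\ell}\le\frac\gamma{\rho'}h+\frac1{\rho'}\log\frac{2n\beta}\varepsilon.$$

The time left before $h$ is at least $(1-\gamma/\rho')\eta T-O(\log T)$, which tends to infinity. Hence $\chi_h(\delta_\ell/2)\to1$ uniformly. □

**Theorem 7** *Let $\sigma_0:[0,F_+]\to[0,s_{in}]$ be continuous and non-decreasing with $\sigma_0(0)=0$, and let $\varepsilon,\eta\in(0,1)$. For every large enough $T$, there is an acyclic network such that:*

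*(i) its diagram satisfies $|\sigma-\sigma_0|\le\varepsilon$ on $[0,F_+]$;*

*(ii) for every admissible control, the greatest periodic solution satisfies, for all $t$,*

$$\sigma_0(F_*(t))-\varepsilon\le s_{out}(t)\le\sigma_0(F_*^\eta(t))+\varepsilon.$$

**PROOF.** Let $\varepsilon'>0$ be small. Put $c_j=jF_+/M$, with $M$ so large that $\sigma_0$ varies by at most $\varepsilon'$ on intervals of length $2F_+/M$. Define

$$\omega_j=\frac{\sigma_0(c_j)-\sigma_0(c_{j-1})}{s_{in}}\quad(1\le j\le M),\qquad\omega_{M+1}=1-\frac{\sigma_0(F_+)}{s_{in}}.$$

For each $j$ with $\omega_j>0$, take the network of Lem. 6 with $(b,c)=(c_j,c_{j+1})$ and accuracy $\varepsilon'$. Place these branches in parallel, with output weights $\omega_j$.

Suppose that $F_*^\eta(t)=q$. The branches with $c_j\ge q$ have conversion at least $1-2\varepsilon'$, and the others have total weight at most $\sigma_0(q)/s_{in}$. Hence

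$$s_{out}(t)\le\sigma_0(q)+2\varepsilon's_{in}.$$

Applied to constant flows in $(0,F_+]$, this also gives $\sigma\le\sigma_0+2\varepsilon's_{in}$.

Under a constant flow $q\le F_+$, the branches with $c_{j+1}\le q$ have steady conversion at most $\varepsilon'$. Their total weight is at least $(\sigma_0(q)-\varepsilon')/s_{in}$. Thus $\sigma(q)\ge\sigma_0(q)-\varepsilon'-\varepsilon's_{in}$.

For $\varepsilon'$ small enough we obtain (i) and the upper bound in (ii). The lower bound follows from (i) and Th. 3. □

Consider now the two-switch control, which up to a time shift is the one found in [2]:

$$\hat F(t)=\begin{cases}F_-,&0\le t<t_1,\\F_+,&t_1\le t<T,\end{cases}\qquad t_1=T\,\frac{F_+-\bar F}{F_+-F_-}.$$

**Corollary 8** *Let $\sigma_0$ be as in Th. 7 and $F_-<\bar F<F_+$. There is a sequence of periods and networks whose diagrams converge uniformly to $\sigma_0$ on $[0,F_+]$, and whose greatest periodic solutions under $\hat F$ satisfy*

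$$\langle s_{out}\rangle_T\to B_{\sigma_0}(\bar F),\qquad\langle\hat Fs_{out}\rangle_T\to L_{\sigma_0}(\bar F).$$

**PROOF.** For $t\in(0,T]$, the infimum defining $\hat F_*(t)$ is attained at $h=t$. Hence $\hat F_*^\eta=\hat F_*$ on $[\eta T,T]$. By Th. 7 and the equality case of (9), applied to $\sigma_0$, the two averages differ from the announced limits by at most $\varepsilon+\eta s_{in}$ and $F_+(\varepsilon+\eta s_{in})$. Let $\varepsilon,\eta\to0$. □

The bounds for Pb. 1 and Pb. 3 are therefore sharp, and the same control approaches both. So is the bound for Pb. 2: if $\sigma_0$ is strictly increasing, every $\bar F\in(F_-,B_{\sigma_0}^{-1}(\bar s))$ is eventually feasible along the corresponding sequence.

These conclusions hold for each fixed $f$ satisfying A0 and A1. Monod and Contois functions can behave in opposite ways in one tank [2], yet they allow the same maximal improvement over the class of networks.

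**Remark 2** The proof of Lem. 6(ii) only uses $y_i\ge\delta_i/2$ at time $t-h$. The upper bound of Th. 7(ii) thus holds after one period for every solution of (5) that starts with $u\ge1/2$ and $y_i\ge\delta_i/2$ in each branch. The gain does not rely on following an unstable orbit.

## 5 Illustrations and biogas production

Take a diagram proportional to $q$ on $[0,F_+]$, with $F_-=0$ and $F_+=\lambda\bar F$. Then

$$\frac{B_\sigma(\bar F)}{\sigma(\bar F)}=1-(\lambda-1)\log\frac\lambda{\lambda-1},\qquad L_\sigma(\bar F)=F_+B_\sigma(\bar F).$$

The best possible ratios to steady operation are as follows.

| $\lambda$ | 1.25 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Average concentration | 0.598 | 0.307 | 0.107 | 0 |
| Discharged load | 0.747 | 0.614 | 0.537 | 0.5 |

With such a diagram, strong pulses can make the time average arbitrarily small, but they can never remove more than half of the discharged mass.

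We turn to biogas, whose production is taken proportional to the total uptake. By (2) and (5), its average is, up to a constant factor,

$$G=\sum_kV_k\langle f(y_k)\rangle_T=\langle Fy_{out}\rangle_T=\bar F-\frac{\langle Fs_{out}\rangle_T}{s_{in}}.$$

We compare it with the best steady production over *all* allowed flows,

$$G^\star=\sup_{F_-\le q\le F_+}q\,\bar y_{out}(q).$$

No time-sharing of steady regimes can exceed $G^\star$.

**Proposition 9** *Let $F_-=0$. If $\bar F\ge G^\star$, then*

$$G\le G^\star\big(1+\log(\bar F/G^\star)\big).$$

*For every fixed $f$ and every $R>1$, there is a sequence of networks, bounds $F_+$ and two-switch controls with $\bar F/G^\star\to R$ and $G/G^\star\to1+\log R$. In particular, $G/G^\star$ is unbounded over networks.*

**PROOF.** If $\bar F=F_+$, the control is constant and $G\le G^\star$. Otherwise (4) gives

$$G\le\int_0^{\bar F}\bar y_{out}(q)\,dq\le\int_0^{\bar F}\min(1,G^\star/q)\,dq,$$

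which is the bound.

For sharpness, apply Cor. 8 with $\bar F=R<F_+$ and $\sigma_0(q)=s_{in}(1-\min(1,1/q))$. Then $G^\star\to1$ and

$$G\to F_+(F_+-R)\int_0^R\frac{\min(1,1/q)}{(F_+-q)^2}\,dq\ge\Big(1-\frac R{F_+}\Big)(1+\log R).$$

Let $F_+\to\infty$ and take a diagonal sequence. □

These networks are large. The next result gives the exact limit for a prescribed number of tanks.

**Proposition 10** *If $f$ is strictly concave, every network of $N$ tanks satisfies $G\le NG^\star$. If $F_-=0$, the supremum of $G/G^\star$ over Contois functions, networks of $N$ tanks, periods and admissible controls is equal to $N$.*

**PROOF.** *Upper bound.* Since $G=\langle Fy_{out}\rangle_T$, it is enough to consider the greatest periodic solution. It lies above the subsolution $\bar y(F_+)$, and below $\bar y(F_-)$ by Th. 3. As $\bar y$ is continuous, for each $k$ and $t$ there is $q\in[F_-,F_+]$ with $y_k(t)=\bar y_k(q)$. Then

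$$V_kf(y_k(t))\le\sum_jV_jf(\bar y_j(q))\le G^\star.$$

Summing over $k$ and averaging gives $G\le NG^\star$.

*The network.* The case $N=1$ is settled by constant controls, so let $N\ge2$. Take $\mu=\mu_{max}s/(Kx+s)$ with $KY=\kappa$ large, and choose the time unit so that $\mu_{max}=\kappa$. Then

$$\frac1{f(y)}=\frac1{\kappa y}+\frac1{1-y},\qquad f(y)\le\min(\kappa y,1).$$

All tanks have the same volume $V$. Tank $k$ has dilution rate $D_k=\kappa^{2(k-1)}D$, with $D$ proportional to $F$. Tank 1 is fed from the inlet. Every other tank takes the fraction $\delta=\kappa^{-2N}$ of its inflow from tank 1 and the rest from the inlet. All remaining flows go to the outlet. This is consistent because $\delta\sum_{k\ge2}\kappa^{2(k-1)}<1$.

*Steady production.* At equilibrium, $f(y_k)\le D_k$. If $D_k\ge2\kappa$, then $D_k(y_k-\delta)\le\kappa y_k$, so $y_k\le2\delta$ and $f(y_k)\le2/\kappa$. At most one $D_k$ belongs to $(2/\kappa,2\kappa)$. Therefore $G^\star\le V(1+2N/\kappa)$.

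*Periodic production.* Alternate a batch of duration $\tau=\kappa^{-1/2}$ with a constant pulse of duration $\tau'$, over which $\int D=\log2$. Consider the box

$$\mathcal B=[\tau/4,2\tau]\times[\delta\tau/8,2\tau]^{N-1}.$$

For large $\kappa$, $f\ge1/2$ on $[\tau/4,3\tau]$. A batch started in $\mathcal B$ thus ends with $y_1\in[3\tau/4,3\tau]$ and all $y_k\le3\tau$.

As $\tau'\to0$, the pulse map converges uniformly to the map of pure transport. The latter halves $y_1$. In each other tank it replaces at least three quarters of the content by liquid with conversion in $[3\delta\tau/8,3\delta\tau]$. It thus leads to

$$y_1\in[3\tau/8,3\tau/2],\qquad y_k\in[9\delta\tau/32,\ 3\tau/4+3\delta\tau]\quad(k\ge2),$$

a compact subset of the interior of $\mathcal B$. For small $\tau'$ the period map therefore sends $\mathcal B$ into itself, and it has a fixed point by Brouwer's theorem. We take $\tau'=o(\tau)$ and choose $V$ so that the pulse corresponds to $F=F_+$.

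In each batch of this periodic solution, every $y_k$ is at least $\kappa^{-3/4}$ after a time

$$\int_{\delta\tau/8}^{\kappa^{-3/4}}\frac{dy}{f(y)}=O\big(\kappa^{-1}\log\kappa+\kappa^{-3/4}\big)=o(\tau).$$

For the rest of the batch, $1/f(y_k)\le\kappa^{-1/4}+1/(1-3\tau)$. Hence $G\ge NV(1-o(1))$ as $\kappa\to\infty$, and $G/G^\star\to N$. □

## 6 Conclusion

For one species with a concave uptake rate, the operating diagram gives a limit on what a periodic flow can achieve in any network (1). The limit can be evaluated from steady measurements, without identifying the kinetics or the piping, and it is sharp over the class of networks. The two-switch control of the single chemostat remains asymptotically optimal on the extremal networks. In contrast, the absence of gain for Monod kinetics does not carry over from one tank to networks.

The extremal networks of Sec. 4 need many tanks, long periods and very small inocula, so a given plant may allow much less than the bound. Two questions remain open: the best gain for a fixed Monod function and a fixed number of tanks, and the form of a sharp bound with mortality or biomass retention, where the reduction to (5) fails.

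## Appendix

**PROOF of Prop. 5.** Fix $q\in(F_-,F_+)$ and $\xi\in(0,1)$ with $f''(\xi)>0$. Let $\Lambda=\max|f'|$ and $g(y)=f(y)/y$. We choose three tanks, with dilution rates $d_1,d_2,d_3$ under the flow $q$.

- Tank 1 is fed from the inlet, and $d_1\in(0,g(\xi))$ is a regular value of $g$. Its greatest equilibrium $e_1$ satisfies $e_1>\xi$ and $g'(e_1)<0$.
- Tank 2 has $d_2>\max(\Lambda,g(\xi))$. It is fed from the inlet and from tank 1, in proportions giving the steady inflow conversion $\xi-f(\xi)/d_2\in(0,e_1)$. Its equilibrium is $e_2=\xi$.
- Tank 3 is fed by tank 2 and supplies the output. Take $e_3>e_2$ so close to $e_2$ that $f''>0$ on $[e_2,e_3]$ and $d_3:=f(e_3)/(e_3-e_2)>\Lambda$.

The equilibria of tanks 2 and 3 are unique for a given inflow and increase with it, so $e=\bar y(q)$. The Jacobian $J$ at $e$ is triangular with negative diagonal.

Let $\varphi\ge0$ be smooth and $T$-periodic with $\varphi(0)=0$, and take $F=q-\lambda\dot\varphi$ with $\lambda>0$ small. Then $\int_{-h}^0F=qh+\lambda\varphi(-h)$, so $F_*(0)=q$.

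Write $\mathbf f=(f(e_k))_k=-qAe$. The implicit function theorem gives a periodic solution $y=e+\lambda\zeta+o(\lambda)$, where $\zeta$ is the periodic solution of $\dot\zeta=J\zeta+\dot\varphi\,\mathbf f/q$. An integration by parts yields

$$\zeta_3(0)=\frac1q\int_0^\infty\big(Je^{Jh}\mathbf f\big)_3\,\varphi(-h)\,dh.$$

The kernel decays exponentially. By strict convexity on $[e_2,e_3]$, its value at $h=0$ is

$$f(e_3)\left(f'(e_3)-\frac{f(e_3)-f(e_2)}{e_3-e_2}\right)>0,$$

so it is positive on some interval $(0,h_0)$. Take for $\varphi$ a fixed non-zero bump supported in $(-h_0,0)$, repeated with period $T$. For large $T$ the other copies contribute arbitrarily little, and $\zeta_3(0)>0$. Hence $s_{out}(0)<\sigma(q)=\sigma(F_*(0))$ for small $\lambda$. □

**Attribution.** The use of the concave batch map in Th. 3 and Lem. 6 adapts the classical comparison between mixed and segregated reactors [5,6,16]. The function $r_q$ is the usual reflected workload of queueing theory.
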